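# A Short Proof of the Theorem on Best Symmetric Completions in the GUHA Method

Claude

*Autonomous unpublished manuscript*

Havránek proved that the optimistic extensions of the simple associational, Fisher and chi-square quantifiers can be evaluated on a single completion of two-valued data with missing items. A short self-contained proof of this theorem is given. Everything needed about Fisher's statistic follows from one standard identity, obtained by drawing one more ball from an urn. The chi-square statistic is settled by a factorization.

---

Consider data $M$ describing two properties of $m\ge 1$ objects. Each object has a *card* $\langle u,v\rangle\in\{0,\times,1\}^2$, where $\times$ marks a missing item. A card containing $\times$ is called *incomplete*. One obtains a *completion* of $M$ by filling in $0$ or $1$ for each occurrence of $\times$ separately.

The quantifiers of the GUHA method [4] are in the first place decision rules for complete data. Incomplete data are accepted by the *conservative* extension of such a rule when all their completions are accepted, and by the *optimistic* extension when at least one is. The number of completions is exponential in the number of missing items, so one wants to know a decisive completion in advance. Rauch [6] found the completions least favourable for Fisher's test, as needed in the conservative case. The optimistic case was solved by Havránek [5, Theorem 1.8], and his theorem is our subject.

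The proof in [5], which is the only one known to us, has two separate ingredients:

(i) All incomplete cards except $\langle\times,\times\rangle$ are disposed of by using the associationality of the three quantifiers. This is a monotonicity property taken over from the theory in [4].

(ii) For the cards $\langle\times,\times\rangle$, two sums defining Fisher's statistic are compared term by term. This takes a chain of auxiliary inequalities, a distinction of cases and the assumption of positive association.

Below, both ingredients are replaced by one observation. When an object is moved onto the main diagonal of the contingency table, the drop of Fisher's statistic is the probability of a simple event. This probability is nonnegative, which replaces (i). Comparing its values for the two diagonal cells replaces (ii). Section 1 contains the whole proof and uses no cited result. Related work is discussed in Section 2.

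## 1. THE BEST SYMMETRIC COMPLETION

**1.0.** The *table* of complete data is the quadruple $(a,b,c,d)$ of frequencies of the cards $\langle1,1\rangle$, $\langle1,0\rangle$, $\langle0,1\rangle$, $\langle0,0\rangle$; thus $a+b+c+d=m$. Put $D=ad-bc$. Fisher's statistic is

$$
\Delta=\sum_{t=0}^{\min(b,c)}\sigma_t,\qquad
\sigma_t=\frac{\binom{a+b}{a+t}\binom{c+d}{c-t}}{\binom{m}{a+c}}
=\frac{(a+b)!\,(c+d)!\,(a+c)!\,(b+d)!}{m!\,(a+t)!\,(b-t)!\,(c-t)!\,(d+t)!}.
$$

The last expression shows that each $\sigma_t$, and hence $\Delta$, is symmetric in $a,d$ and also symmetric in $b,c$. For $D>0$ all marginal sums are positive, and the chi-square statistic is

$$
\chi^2=\frac{mD^2}{(a+b)(b+d)(a+c)(c+d)}.
$$

**1.1.** We write $\mathrm{Asf}_\sim(N)=1$ if the quantifier $\sim$ accepts the complete data $N$, and $\mathrm{Asf}_\sim(N)=0$ otherwise. The conditions of acceptance are:

- $D>0$ for the *simple associational* quantifier;
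- $D>0$ and $\Delta\le\alpha$ for the *Fisher* quantifier;
- $D>0$ and $\chi^2\ge\chi^2_\alpha$ for the *chi-square* quantifier.

The values of the thresholds $\alpha$ and $\chi^2_\alpha$ play no role. The optimistic extension is denoted by $\sim^*$, so that $\mathrm{Asf}_{\sim^*}(M)$ is the maximum of $\mathrm{Asf}_\sim(N)$ over all completions $N$ of $M$.

**1.2.** Count the cards of $M$ in five groups:

| cards | number |
|---|---|
| $\langle1,1\rangle,\ \langle1,\times\rangle,\ \langle\times,1\rangle$ | $a_0$ |
| $\langle1,0\rangle$ | $b_0$ |
| $\langle0,1\rangle$ | $c_0$ |
| $\langle0,0\rangle,\ \langle0,\times\rangle,\ \langle\times,0\rangle$ | $d_0$ |
| $\langle\times,\times\rangle$ | $n$ |

Call a completion *diagonal* if it turns every incomplete card into $\langle1,1\rangle$ or $\langle0,0\rangle$. These are exactly the completions with tables

$$
(a_0+g,\ b_0,\ c_0,\ d_0+n-g),\qquad g=0,\dots,n.
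$$

In particular, they all have the same $b$, $c$ and $a+d$. A *best symmetric completion* [5, 1.7] is a diagonal completion whose product $ad$ is the largest among these tables.

**1.3. Theorem** (Havránek). *If $\sim$ is the simple associational, the Fisher or the chi-square quantifier, then*

$$
\mathrm{Asf}_{\sim^*}(M)=\mathrm{Asf}_\sim(M^{\mathrm b})
$$

*for all data $M$ and every best symmetric completion $M^{\mathrm b}$ of $M$.*

**1.4. Lemma.** (i) *Moving one unit of a table from $b$ or $c$ to $a$ or $d$ does not increase $\Delta$.*

(ii) *On tables with given $b$, $c$ and $a+d$, the statistic $\Delta$ is a nonincreasing function of $ad$.*

*Proof.* Draw at random, without replacement, from an urn with $a+b$ white and $c+d$ black balls. By its definition, $\Delta(a,b,c,d)$ is the probability of at most $c$ black balls in the first $a+c$ draws.

Let $b\ge1$. The table $(a+1,b-1,c,d)$ has the same urn and the same bound $c$, but one more draw. The bound is first exceeded at this draw exactly when the first $a+c$ draws give $c$ black balls and the next ball is one of the $d$ black balls among the remaining $b+d$. Hence, with $\sigma_0=\sigma_0(a,b,c,d)$,

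$$
\begin{aligned}
\Delta(a+1,b-1,c,d)&=\Delta(a,b,c,d)-\sigma_0\,\frac{d}{d+b},\\
\Delta(a,b-1,c,d+1)&=\Delta(a,b,c,d)-\sigma_0\,\frac{a}{a+b},
\end{aligned}
\tag{1}
$$

where the second line is the first with $a$ and $d$ interchanged. Together with the symmetry in $b,c$, this proves (i).

If $a\ge d$, then $a/(a+b)\ge d/(d+b)$, so the second line subtracts at least as much as the first. Writing $b+1$ in place of $b$, we get for all $b,c\ge0$

$$
\Delta(a,b,c,d+1)\le\Delta(a+1,b,c,d)\qquad\text{whenever } a\ge d.
$$

Thus, for given $b$, $c$ and $a+d$, the statistic $\Delta$, being symmetric in $a,d$, is a nondecreasing function of $|a-d|$. Since $4ad=(a+d)^2-(a-d)^2$, this is (ii). ∎

**1.5. Proof of Theorem 1.3.** As $M^{\mathrm b}$ is itself a completion, we need only show that it is accepted whenever some completion $N$ is.

If an incomplete card of $M$ has become $\langle1,0\rangle$ or $\langle0,1\rangle$ in $N$, reverse one filled-in value on this card. The result is again a completion of $M$, and one unit has moved from $b$ or $c$ to $a$ or $d$. Repeat this until the completion is diagonal, and then pass to $M^{\mathrm b}$. None of these steps increases $b$ or $c$, none decreases $ad$, and by Lemma 1.4 none increases $\Delta$. Therefore

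$$
D(M^{\mathrm b})\ge D(N),\qquad \Delta(M^{\mathrm b})\le\Delta(N),
\tag{2}
$$

which settles the simple associational and the Fisher quantifier.

Finally, $(a+b)(b+d)=D+mb$ and $(a+c)(c+d)=D+mc$, so for $D>0$

$$
\chi^2=\frac{m}{(1+mb/D)(1+mc/D)}.
$$

From $N$ to $M^{\mathrm b}$, the number $m$ is unchanged, $b$ and $c$ do not increase, and $D$ does not decrease. Hence $D(N)>0$ implies $D(M^{\mathrm b})>0$ and $\chi^2(M^{\mathrm b})\ge\chi^2(N)$. This settles the chi-square quantifier. ∎

## 2. DISCUSSION

**2.1.** The theorem is due to Havránek [5], and so is the plan of first putting the incomplete cards on the diagonal and then balancing $a$ against $d$.

No novelty is claimed for the recurrence (1) either. Conditioning on one more draw is a standard way of updating a hypergeometric tail; see [1, Lemma 14] for a recent use. Cook [3] gives related symmetries and one-step recurrences for the probability that one beta variable exceeds another, and Altham [2] expressed Fisher's statistic as such a probability.

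What is added here is the observation that the two lines of (1) start from the same table and contain the same factor $\sigma_0$. The comparison of two sums of factorial terms thereby becomes a comparison of $a/(a+b)$ with $d/(d+b)$. Moreover, all completions have the same number of objects, so that associationality, which also compares tables of different sizes, is not needed.

**2.2. Note.** The derivation of (2) uses neither the acceptance of $N$ nor the inequality $ad>bc$. A best symmetric completion therefore minimizes $\Delta$ over all completions of $M$, whatever the sign of the association. Such a completion is obtained in 1.2 by taking for $g$ an element of $\{0,\dots,n\}$ nearest to $(d_0+n-a_0)/2$.

**2.3. Note.** The same identity also answers the opposite question, treated by Rauch [6]. Let $b\ge c$ and $a\ge1$. Apply the first line of (1), and its counterpart with $b$ and $c$ interchanged, to the table $T=(a-1,b+1,c+1,d)$. This gives

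$$
\Delta(a,b,c+1,d)-\Delta(a,b+1,c,d)=\sigma_0(T)\left(\frac{d}{d+c+1}-\frac{d}{d+b+1}\right)\ge0.
$$

For $a=0$ both statistics on the left equal $1$. Hence, for given $a$, $d$ and $b+c$, the statistic $\Delta$ is a nonincreasing function of $|b-c|$. By Lemma 1.4 (i), moving a card off the diagonal does not decrease $\Delta$. The maximum of $\Delta$ over all completions is thus attained by turning every incomplete card into $\langle1,0\rangle$ or $\langle0,1\rangle$ and dividing the cards $\langle\times,\times\rangle$ so that $|b-c|$ is as small as possible.
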